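# A universal bound on the capacity of coloured perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ashkin–Teller type perceptrons are considered with any number of colours, any set of multi-neuron interactions and any division of the couplings among these interactions. It is proved that, when the output is a strict function of the input, no such perceptron stores more than 2.24 random bits per coupling. For up to three colours the optimal bound is exactly 2. For symmetric models the maximal capacity is determined at every stability. In particular, model I of Bollé and Kozłowski has capacity $4\pi/(\pi+3\arccos\frac13)=1.8386\ldots$

## I. Introduction

A perceptron with real couplings stores two random bits per coupling [1,2], and its capacity at positive stability is known rigorously [3,4]. Kohring found the same number for multi-neuron interactions, which suggested that it might be characteristic of binary networks in general [5]. Capacities have also been computed for neurons with more than two states [6].

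Bollé and Kozłowski [7] tested this suggestion on perceptrons with two binary neurons, or colours, at each site. Their model I maps each input to one output. They estimated its capacity to lie between 1.78 and 1.83, and proposed that it equals that of the four-state Potts perceptron. Their model II may accept two outputs for one input, and it reached $2.26\pm0.01$ in simulations. They attributed the excess over 2 to this ambiguity.

This leaves open whether a strict mapping could do as well, or much better, with more colours and better chosen interactions. There are many architectures to choose from, one for each binary linear code with weighted coordinates.

We show that none of them exceeds $2.237$, so none reaches the value found for model II. For at most three colours we prove the sharp bound 2. We believe that 2 is the correct bound for any number of colours, but we do not prove this. We also solve all symmetric models exactly. The results concern binary patterns and error-free storage.

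The main step is a lower bound on the statistical dimension [8] of the cone generated by a linear code. The bound is proportional to the number of information bits, whatever the length and the weights of the code. We bound the statistical dimension by the bit error rate of a decoder, integrated over all noise levels. We then compare this integral with the entropy of the code, using the identity of Guo, Shamai and Verdú [9] and Borell's theorem [10].

Gaussian isoperimetry and integral identities of this kind have been applied to decoding in refs. [11] and [12]. Barvinok and Samorodnitsky [13] related the size of a subset of the cube to its width under random weights. The geometric fact behind our argument, that vertices of a box form no obtuse angle, is the hypothesis of the Danzer–Grünbaum theorem [14]. That theorem, like the recent estimates for self-dual cones [15], involves the dimension of the surrounding space, which our bounds must avoid. The passage from geometry to capacity uses standard comparison and universality methods [4,16,17].

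Section II defines the models. Section III proves the universal bound, and Sec. IV treats the symmetric models. Section V discusses what remains open. Two appendices contain an inequality in one variable and the random matrix estimates.

## II. The model

A site with $K$ colours has a state $\sigma\in\{\pm1\}^K$. An architecture is a list of distinct non-empty sets of colours $I_1,\dots,I_n$, the interaction types. Put
$$\chi_r(\sigma)=\prod_{a\in I_r}\sigma^a .$$
We assume that $\chi(\sigma)=(\chi_r(\sigma))_{r\le n}$ determines $\sigma$. The values of $\chi$ then form a group $\mathcal C\subset\{\pm1\}^n$ of order $2^K$ under the coordinatewise product $\circ$, with identity $\mathbf 1$. A uniform element of $\mathcal C$ has mean zero and identity covariance.

Type $r$ has $N_r$ couplings $w^r\in\mathbb R^{N_r}$, of Euclidean norm $\rho_r=|w^r|$. An input $(\zeta_i)$, with $\zeta_i\in\{\pm1\}^K$, produces the fields
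$$h_r=\sum_{i\le N_r}w_i^r\chi_r(\zeta_i).$$
The output is the state $\sigma$ that maximizes $\sum_r h_r\chi_r(\sigma)$.

We take $p$ inputs $(\zeta^\mu_i)$ and required outputs $\zeta_0^\mu$, all independent and uniform. The architecture is fixed, $p\to\infty$, and $N_r/p\to\nu_r>0$. The loading, in bits per coupling, is
$$\alpha=K\Big/\sum_r\nu_r .$$

Define the $p\times N_r$ matrices $A^r_{\mu i}=\chi_r(\zeta_0^\mu)\chi_r(\zeta_i^\mu)$ and the aligned fields $\lambda^\mu_r=(A^rw^r)_\mu$. The vectors $\chi(\zeta_0^\mu\circ\zeta_i^\mu)$ that supply the entries are independent and uniform on $\mathcal C$. Put
$$\mathcal Y=\{(\mathbf 1-x)/2:\ x\in\mathcal C,\ x\ne\mathbf 1\}\subset\{0,1\}^n .$$
The patterns are *stored with stability* $\kappa\ge0$ if
$$\langle y,\lambda^\mu\rangle>\kappa\qquad\text{for all }y\in\mathcal Y\text{ and all }\mu. \tag{1}$$
For $\kappa=0$ this says that each required output is the unique maximizer, and we simply say that the patterns are stored.

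The standard perceptron has $K=n=1$. Model I of ref. [7] has $K=2$, $n=3$, equal $N_r$, $\rho_r=1$ and $\mathcal Y=\{(1,0,1),(0,1,1),(1,1,0)\}$.

Let $T$ be the convex cone generated by $\mathcal Y$, and let
$$D_\kappa=\{z\in\mathbb R^n:\langle y,z\rangle\ge\kappa\text{ for all }y\in\mathcal Y\}.$$
Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^n$, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\Pi$ denotes Euclidean projection. "With high probability" means with probability tending to one as $p\to\infty$.

## III. Bound on the maximal capacity

Put
$$\alpha_K=2\quad(K\le3),\qquad \alpha_K=\frac{3.1}{2\ln2}=2.2361\ldots\quad(K\ge4).$$

**Theorem 1.** *For every architecture and every choice of the $\nu_r$ with $\alpha>\alpha_K$, with high probability no couplings store the patterns.*

No constraint is imposed on the couplings or on their norms. The constant cannot be lowered below 2, since $K$ independent standard perceptrons form an admissible architecture.

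For $\rho\in(0,\infty)^n$ let $D^\rho=\{z:\rho\circ z\in D_0\}$, which is the dual of the cone $\rho\circ T$. The statistical dimension of $\rho\circ T$ is
$$\delta(\rho)=\mathbb E|\Pi_{\rho\circ T}Z|^2=\mathbb E\,\mathrm{dist}^2(Z,D^\rho).$$
Theorem 1 follows from a geometric inequality.

**Theorem 2.** *For every architecture and every $\rho\in(0,\infty)^n$, one has $\delta(\rho)\ge K/\alpha_K$.*

We prove Theorem 2 in Secs. IIIA–C and deduce Theorem 1 in Sec. IIID.

### A. Distance and decoding errors

Let $\hat x(z)$ maximize $\langle\rho\circ x,z\rangle$ over $x\in\mathcal C$. It is unique for almost every $z$, and
$$\hat x(c\circ z)=c\circ\hat x(z),\qquad c\in\mathcal C. \tag{2}$$
The error probability of bit $r$ at signal-to-noise ratio $s$ is
$$P_r(s)=\mathbb P\{\hat x_r(\sqrt s\,\rho+Z)=-1\}.$$

**Lemma 1.** $\displaystyle\ \delta(\rho)\ge\sum_r\rho_r^2\int_0^\infty P_r(s)\,ds.$

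*Proof.* Fix $Z$ and put $e_t=\rho\circ(\hat x(t\rho+Z)-\mathbf 1)$ for $t\ge0$. The $r$th entry of $e_t$ is $0$ or $-2\rho_r$. Hence
$$\langle e_t,\rho\rangle=-\tfrac12|e_t|^2,\qquad \langle e_{t'},e_t\rangle\le|e_t|^2\quad\text{for all }t,t'. \tag{3}$$
The function
$$\Lambda(t)=\max_{x\in\mathcal C}\langle\rho\circ(x-\mathbf 1),t\rho+Z\rangle=\langle e_t,Z\rangle-\tfrac t2|e_t|^2$$
is piecewise linear. It vanishes for large $t$ and has derivative $-|e_t|^2/2$. Put
$$R=\int_0^\infty t|e_t|^2dt,\qquad U=\int_0^\infty e_t\,dt.$$
Integration by parts gives $\int_0^\infty\Lambda\,dt=R/2$, and therefore $\langle U,Z\rangle=R$. By (3),
$$|U|^2=2\iint_{t'<t}\langle e_{t'},e_t\rangle\,dt'dt\le2R.$$
Since $-U\in\rho\circ T$, we have $\langle U,z\rangle\le0$ on $D^\rho$. Thus $R\le|U|\,\mathrm{dist}(Z,D^\rho)$, which gives $\mathrm{dist}^2(Z,D^\rho)\ge R/2$. Take expectations and substitute $s=t^2$. ∎

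Lemma 1 is an equality for independent perceptrons. Integrating over all $t$ makes it effective even when the weights have very different sizes.

### B. Decoding errors and entropy

Let $X$ be uniform on $\mathcal C$ and independent of $Z$. Put
$$Y_s=\sqrt s\,\rho\circ X+Z,\qquad M_r(s)=\mathbb E\big(X_r-\mathbb E[X_r|Y_s]\big)^2.$$
By ref. [9], the derivative in $s$ of the mutual information between $X$ and $Y_s$ is $\frac12\sum_r\rho_r^2M_r(s)$. This information increases from $0$ to $K\ln2$, so
$$\sum_r\rho_r^2\int_0^\infty M_r(s)\,ds=2K\ln2. \tag{4}$$

The obvious estimate $M_r\le4P_r$ already gives Theorem 2 with $2/\ln2=2.885\ldots$ in place of $\alpha_K$. To do better we add noise to the observation and average the decisions of the decoder.

**Lemma 2.** *With $q=0.9$, one has $M_r(s/q)\le2.79\,P_r(s)$ for all $r$ and $s$.*

*Proof.* Write $P=P_r(s)$, and define
$$f(z)=\mathbb E\,\hat x_r(\sqrt q\,z+\sqrt{1-q}\,Z'),$$
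where $Z'$ is a further standard Gaussian vector. By (2), $X_rf(Y_{s/q})$ has the same law as $f(\sqrt{s/q}\,\rho+Z)$.

The set $E=\{z:\hat x_r(\sqrt s\,\rho+z)=-1\}$ has Gaussian measure $P$. Let $W,W'$ be standard Gaussian vectors with cross-covariance $q$ times the identity. Then
$$\mathbb E[X_rf(Y_{s/q})]=1-2P,\qquad \mathbb Ef(Y_{s/q})^2=1-4\,\mathbb P\{W\in E,\ W'\notin E\}.$$
Borell's theorem [10] states that, among sets of given Gaussian measure, half-spaces minimize the last probability. Call this minimum $\Omega(P)$. Estimating $X_r$ by the best constant multiple of $f(Y_{s/q})$ gives
$$M_r(s/q)\le1-\frac{(1-2P)^2}{1-4\Omega(P)}. \tag{5}$$
Appendix A shows that the right-hand side is at most $2.79P$. ∎

Integrating Lemma 2 gives $\int M_r\,ds\le3.1\int P_r\,ds$. With (4) and Lemma 1,
$$\delta(\rho)\ge\frac{2\ln2}{3.1}\,K$$
for every $K$. This proves Theorem 2 for $K\ge4$.

### C. Up to three colours

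Let $v_j$ be the probability that $\Pi_{\rho\circ T}Z$ lies in the relative interior of a face of dimension $j$. For any polyhedral cone that is not a subspace, one has [8]
$$\delta=\sum_jjv_j,\qquad \sum_{j\text{ even}}v_j=\sum_{j\text{ odd}}v_j=\tfrac12. \tag{6}$$
Here $v_0$ is the Gaussian measure of $D^\rho$. It equals $2^{-K}$, because the images of $D^\rho$ under $\mathcal C$ tile $\mathbb R^n$.

**Lemma 3.** *If the generators of a polyhedral cone have non-negative pairwise inner products, then $v_1\le v_0\log_2(1/v_0)$.*

*Proof.* Let $D$ be the dual cone. Its facets $D_y$ are indexed by their inner unit normals $y$, which span the extreme rays of the original cone. Let $p_t$ be the centred Gaussian density with covariance $t$ times the identity. Then
$$v_1=\sqrt{\pi/2}\,\sum_y\int_{D_y}p_1(\xi)\,d\xi .$$

Put $F_t(x)=\mathbb P\{x+\sqrt{1-t}\,Z\in D\}$, and let $B_t$ be Brownian motion. We use the usual representation of entropy along the heat flow (see, e.g., [18]). Differentiating $\mathbb E[F_t(B_t)\ln F_t(B_t)]$ gives
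$$v_0\ln\frac1{v_0}=\frac12\int_0^1\mathbb E\langle\nabla F_t,\nabla\ln F_t\rangle(B_t)\,dt. \tag{7}$$
By the divergence theorem,
$$\nabla F_t(x)=\sum_yy\int_{D_y}p_{1-t}(\xi-x)\,d\xi. \tag{8}$$

The hypothesis implies that each $y$ belongs to $D$. So a line parallel to $y$ either misses $D$ or meets it in a half-line $\{\langle y,\cdot\rangle\ge a\}$, where $a\ge0$. Thus $F_t(x)$ is an average of terms $\Phi((\langle y,x\rangle-a)/\sqrt{1-t})$, with weights that depend only on the component of $x$ orthogonal to $y$. Since $\phi/\Phi$ is decreasing,
$$\langle y,\nabla\ln F_t(x)\rangle\ge\frac1{\sqrt{1-t}}\,\frac\phi\Phi\!\left(\frac{\langle y,x\rangle}{\sqrt{1-t}}\right). \tag{9}$$

Insert (8) and (9) in (7). Given $B_1=\xi\in D_y$, the variable $\langle y,B_t\rangle$ is a centred Gaussian of variance $t(1-t)$, whatever $\xi$ and $y$ are. Hence $v_0\ln(1/v_0)\ge c\,v_1$, where
$$c=\frac1{\sqrt{2\pi}}\int_0^1\mathbb E\,\frac\phi\Phi(\sqrt t\,Z_1)\,\frac{dt}{\sqrt{1-t}} .$$
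When $D$ is a half-space, (9) is an equality and $v_0=v_1=\frac12$. Therefore $c=\ln2$. ∎

By (6) and Lemma 3,
$$\delta(\rho)\ge v_1+2(\tfrac12-v_0)+3(\tfrac12-v_1)\ge\tfrac52-(K+1)2^{1-K}.$$
For $K=1,2,3$ the right-hand side equals $K/2$. This completes the proof of Theorem 2.

### D. From distance to capacity

For a square-integrable function $y:\mathbb R^n\to\mathbb R^n$ put
$$\|y_r\|=\big(\mathbb E\,y_r(Z)^2\big)^{1/2},\qquad d_r(y)=\mathbb E[y_r(Z)Z_r]-\sqrt{\nu_r}\,\|y_r\| .$$
For vectors $y^1,\dots,y^p\in\mathbb R^n$ write $\mathbf y_r=(y_r^\mu)_{\mu\le p}$. Terms $o(1)$ tend to zero in probability. The next two lemmas are proved in Appendix B.

**Lemma 4.** *Let $Y\subset\mathbb R^n$ be compact and convex, let $m$ be concave and Lipschitz on $Y$, and let $y:\mathbb R^n\to Y$ be measurable. Then*
$$\max_{y^\mu\in Y}\Big[\frac1p\sum_\mu m(y^\mu)-\frac1{2p^2}\sum_r|(A^r)^{\mathsf T}\mathbf y_r|^2\Big]\ge\mathbb E\,m(y(Z))-\frac12\sum_r\min(d_r(y),0)^2-o(1). \tag{10}$$

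**Lemma 5.** *Let $b$ be a set of types with $\sum_{r\in b}\nu_r<1$. There is $c>0$ such that, with high probability, all couplings satisfy*
$$\sum_\mu\Big|\sum_{r\in b}\lambda_r^\mu\Big|\ge cp\Big(\sum_{r\in b}\rho_r^2\Big)^{1/2}.$$

Together they give a criterion for the failure of storage.

**Lemma 6.** *Let $y:\mathbb R^n\to T$ be square-integrable, and let $S=\{r:\|y_r\|>0\}$. If $S$ is non-empty and $d_r(y)>0$ for all $r\in S$, then with high probability no couplings store the patterns.*

*Proof.* Let $\mathcal C_S$ be the subgroup of $\mathcal C$ whose elements equal $1$ outside $S$. The function $y$ takes values in the cone $T_S$ generated by the vectors $(\mathbf 1-x)/2$ with $x\in\mathcal C_S$. In particular, no coordinate in $S$ is constant on $\mathcal C_S$.

Partition $S$ into classes $b$ of coordinates that agree on $\mathcal C_S$. The functions $y_r$ agree within a class. Bessel's inequality and $d_r(y)>0$ therefore give $\sum_{r\in b}\nu_r<1$.

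For $\lambda\in D_0$, the function $H(x)=\sum_{r\in S}x_r\lambda_r$ on $\mathcal C_S$ has mean zero and is largest at $\mathbf 1$. Let $x_b$ be the common value of the coordinates in $b$. Averaging $(1\pm x_b)H(x)$ over $\mathcal C_S$ gives
$$\Big|\sum_{r\in b}\lambda_r\Big|\le\langle\mathbf 1_S,\lambda\rangle . \tag{11}$$

Replace $y$ by $y\,1_{\{|y|\le B\}}+\varepsilon\mathbf 1_S$. For large $B$ and small $\varepsilon>0$, the inequalities $d_r>0$ persist on $S$. Lemma 4 with $m=0$ then provides vectors $y^\mu\in\varepsilon\mathbf 1_S+T_S$ with $|(A^r)^{\mathsf T}\mathbf y_r|=o(p)$. Any couplings that store the patterns satisfy
$$\varepsilon\sum_\mu\langle\mathbf 1_S,\lambda^\mu\rangle\le\sum_\mu\langle y^\mu,\lambda^\mu\rangle=\sum_{r\in S}\langle(A^r)^{\mathsf T}\mathbf y_r,w^r\rangle\le o(p)\max_{r\in S}\rho_r .$$
By (11) and Lemma 5, this forces $w^r=0$ for all $r\in S$. Then (1) fails for every element of $\mathcal Y$ supported in $S$. ∎

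*Proof of Theorem 1.* Choose $\nu_r'>\nu_r$ with $\sum_r\nu'_r<K/\alpha_K$, and define $d_r'$ with $\nu'_r$ in place of $\nu_r$. Given $\rho\in(0,\infty)^n$, define a $T$-valued function by $\rho\circ y(z)=\Pi_{\rho\circ T}z$. The Cauchy–Schwarz inequality and Theorem 2 give
$$\sum_r\rho_rd_r'(y)\ge\delta(\rho)-\Big(\delta(\rho)\sum_r\nu_r'\Big)^{1/2}>0 .$$

The left-hand side is concave in $y$ and linear in $\rho$. By the minimax theorem, for each $L>1$ a single $T$-valued function $y^L$ makes it positive for all $\rho\in[1,L]^n$. Normalize so that $\sum_r\|y^L_r\|=1$. The positive parts of the $d'_r(y^L)$ then sum to at most $1$, so $d_r'(y^L)\ge-1/L$ for every $r$.

Let $y$ be a weak limit point in $L^2$ as $L\to\infty$. It is $T$-valued and satisfies $d'_r(y)\ge0$. It is non-zero because
$$\sum_r\mathbb E[y^L_r(Z)Z_r]\ge\min_r\sqrt{\nu_r'}-n/L .$$
Finally, $d_r(y)>0$ whenever $\|y_r\|>0$, since $\nu_r<\nu'_r$. Lemma 6 applies. ∎

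## IV. Symmetric models

Call a model *symmetric* if $N_r=N$ for all $r$ and some transitive group of permutations of the types preserves $\mathcal C$. Write $\nu$ for the common value of the $\nu_r$, so that $n\nu=K/\alpha$. As in ref. [7], we impose a separate spherical constraint $\rho_r=1$ on each type. Put
$$\Delta(\kappa)=\mathbb E\,\mathrm{dist}^2(Z,D_\kappa).$$
This function is continuous, strictly increasing and unbounded.

**Theorem 3.** *For a symmetric model and $\kappa\ge0$, the maximal capacity is*
$$\alpha_c(\kappa)=K/\Delta(\kappa).$$
*That is, the probability that some couplings with all $\rho_r=1$ store the patterns with stability $\kappa$ tends to one for $\alpha<\alpha_c(\kappa)$, and to zero for $\alpha>\alpha_c(\kappa)$.*

Let $u(z)=\Pi_{D_\kappa}z-z$, which belongs to $T$, and let $\tau=-\mathbb E\langle u(Z),Z\rangle$. By symmetry,
$$\|u_r\|^2=\Delta/n,\qquad-\mathbb E[u_r(Z)Z_r]=\tau/n .$$
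For $y\in T$ put $m(y)=\min_{z\in D_\kappa}\langle y,z\rangle$. This function is concave and piecewise linear. The projection satisfies $m(u(z))=\langle u(z),z+u(z)\rangle$, so $\mathbb E\,m(u(Z))=\Delta-\tau$. This number is zero for $\kappa=0$ and positive for $\kappa>0$.

We need one more lemma, also proved in Appendix B.

**Lemma 7.** *If $\Delta(\kappa)<n\nu$, then with high probability some couplings with all $\rho_r\le1$ store the patterns with stability $\kappa$.*

*Proof of Theorem 3.* If $\kappa=0$ and $n\nu<\Delta(0)$, Lemma 6 applies to $y(z)=u(-z)$.

Let $\kappa>0$. If some couplings have stability $\kappa$, then $m(y^\mu)\le\langle y^\mu,\lambda^\mu\rangle$ for $y^\mu\in T$. The left-hand side of (10) is then at most $|\rho|^2/2$. Apply Lemma 4 to truncations of $y(z)=n\,u(-z)/(\Delta-\tau)$. We find that all such couplings satisfy
$$|\rho|^2\ge2n-n\,\frac{(\sqrt{n\nu\Delta}-\tau)_+^2}{(\Delta-\tau)^2}-o(1). \tag{12}$$
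If $n\nu<\Delta(\kappa)$, this contradicts $|\rho|^2=n$. The upper bound follows.

Now let $\kappa\ge0$ and $n\nu>\Delta(\kappa)$. Define $\kappa_*>\kappa$ by $\Delta(\kappa_*)=n\nu$, and take $\kappa_1<\kappa_*$ close to $\kappa_*$. Lemma 7, applied to the first $N-1$ sites, gives couplings with stability $\kappa_1$ and $\rho_r\le1$.

Multiplied by $\kappa_*/\kappa_1$, these couplings have stability $\kappa_*$. So (12) gives $|\rho|^2\ge n\kappa_1^2/\kappa_*^2-o(1)$, and every $\rho_r$ is close to $1$. Set $w_N^r=\sqrt{1-\rho_r^2}$. The spherical constraints now hold exactly, and each field has changed by $\sqrt{1-\rho_r^2}$. If $\kappa_1$ is close enough to $\kappa_*$, then (1) still holds. ∎

For model I the cone $T$ is the corner of a regular tetrahedron. Its solid angle gives $v_3=(3\arccos\frac13-\pi)/4\pi$, and $v_0=\frac14$. By (6), $\Delta(0)=1+2v_3$, so
$$\alpha_c(0)=\frac{4\pi}{\pi+3\arccos\frac13}=1.8386\ldots$$
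This is below the replica-symmetric estimate $1.92$ of ref. [7], and marginally above the first-step replica-symmetry-breaking estimate $1.83$.

More generally, take all $n=2^K-1$ interactions and put $Q=2^K$. The $Q$ scores $\langle x,Z\rangle/\sqrt Q$ are distributed as independent standard Gaussians $g_a$ minus their average. Therefore
$$\Delta(0)=\mathbb E\min_t\Big[(t-g_1)^2+\sum_{a=2}^Q(g_a-t)_+^2\Big]. \tag{13}$$
This is the mean squared distance to the region where the first of $Q$ scores is the largest, which is the acceptance region of the $Q$-state Potts perceptron. It explains the agreement noticed in ref. [7] for $Q=4$.

Talagrand's inequality [19] implies that $\mathbb E\,\mathrm{dist}^2(Z,D)\le-2\ln\mathbb P\{Z\in D\}$ for every closed set $D$. Hence $\Delta(0)\le2K\ln2$, and every symmetric model satisfies
$$\frac1{2\ln2}\le\alpha_c(0)\le\alpha_K .$$
The lower bound is optimal. Indeed, for $t\le(1-\varepsilon)\sqrt{2\ln Q}$ the sum in (13) exceeds $2\ln Q$ with probability tending to one as $Q\to\infty$. So $\Delta(0)\sim2\ln Q$ for the models with all interactions.

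## V. Concluding remarks

The supremum of the capacity over all strict coloured perceptrons lies between $2$ and $2.237$. Colours and higher-order interactions can therefore improve on the standard perceptron by at most twelve percent. With two or three colours they cannot improve on it at all.

Both assumptions behind this conclusion are needed. Without strictness, take a single interaction containing all $K$ colours and require only stability against flips of one colour, as in model II. This is one standard perceptron, yet its nominal capacity is $2K$. Without the binary structure, Theorem 2 has no analogue. The acceptance region of a $Q$-state clock neuron is a planar wedge, and its mean squared distance $3/2-2/Q$ stays bounded as $Q$ grows.

It remains open whether $\delta(\rho)\ge K/2$ for $K\ge4$. We conjecture that this holds. By Sec. IIID it would give the bound 2 for every architecture. For independent perceptrons, the only step of our argument that loses anything is Lemma 2.

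## Appendix A: the inequality in Lemma 2

We show that the right-hand side of (5) is at most $2.79P$. This is trivial for $P=0$ and for $P\ge1/2.79$. For the remaining $P$ it is equivalent to
$$\frac{4\Omega(P)}P\ge g(P):=\frac{1.21-4P}{1-2.79P}. \tag{A1}$$
The function $g$ is decreasing on $[0,1/2.79)$.

Write $P=\Phi(-z)$ and $\theta=\arccos0.9$. The classical formula for the bivariate normal distribution gives
$$\Omega=\frac1\pi\int_0^{\theta/2}e^{-z^2/(2\cos^2\varphi)}d\varphi,\qquad\frac{d\Omega}{dP}=2\Phi\big(z\tan\tfrac\theta2\big)-1 .$$
Thus $\Omega$ is concave in $P$ and vanishes at $0$, so $\Omega(P)/P$ is decreasing. Jensen's inequality gives
$$4\Omega\ge\frac{2\theta}\pi\exp\Big(-\frac{z^2}\theta\tan\frac\theta2\Big)\ge0.287\,e^{-0.509z^2}.$$
This yields the following bounds.

| $z$ | $\infty$ | 1.25 | 1.10 | 1.00 | 0.92 | 0.83 | 0.70 | 0.50 |
|---|---|---|---|---|---|---|---|---|
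| $P$ (rounded) | 0 | 0.10565 | 0.13567 | 0.15866 | 0.17879 | 0.20327 | 0.24196 | 0.30854 |
| $4\Omega/P\ge$ | | 1.226 | 1.142 | 1.087 | 1.043 | 0.994 | 0.924 | 0.818 |
| $g(P)\le$ | 1.210 | 1.117 | 1.074 | 1.033 | 0.988 | 0.918 | 0.746 | 0 |

Each lower bound for $4\Omega/P$ exceeds the upper bound for $g$ in the preceding column. Both functions decrease, so (A1) holds between consecutive columns. Beyond the last column, $g\le0$.

## Appendix B: technical details for random patterns

### 1. Reduction to Gaussian patterns

Let $l,l'\to\infty$ proportionally. Let $a_{ji}\in\mathbb R^n$, for $j\le l'$ and $i\le l$, be independent vectors that are either all uniform on $\mathcal C$ or all standard Gaussian. For $x$ in a compact set $\mathcal X\subset([-B,B]^n)^l$ put
$$H(x)=\psi(x)+\sum_j\varphi_j\Big(l^{-1/2}\sum_ix_i\circ a_{ji}\Big).$$
Here $\psi$ is deterministic and $O(l)$-Lipschitz in the maximum norm. The $\varphi_j\ge0$ come from a fixed finite list of functions with Lipschitz square roots. We claim that the values of $l^{-1}\min H$ in the two ensembles differ by $o(1)$.

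With high probability the $n$ matrices formed from the $a_{ji}$ have norm $O(\sqrt l)$. Replacing $\mathcal X$ by an $\varepsilon$-net in the maximum norm then changes $l^{-1}\min H$ by $O(\varepsilon)$. Replacing the minimum by $-\beta^{-1}\ln\sum e^{-\beta H}$ changes it by $O(\beta^{-1}\ln(1/\varepsilon))$. It therefore suffices to compare these free energies at fixed $\varepsilon$ and $\beta$.

Row $j$ enters $\ln\sum e^{-\beta H}$ only through $\ln G$, where $G=\langle e^{-\beta\varphi_j}\rangle$ and the brackets denote the Gibbs average without that row. Jensen's inequality gives $0\le-\ln G\le\beta\langle\varphi_j\rangle$, so $\mathbb E\ln^2G=O(1)$. By the Efron–Stein inequality, the free energy has variance $O(l)$.

Each fixed moment of $G$ is an average of expectations of a bounded Lipschitz function of a sum of independent vectors of size $O(l^{-1/2})$. The covariances are the same in the two ensembles. By Lindeberg's theorem the moments agree up to $o(1)$, uniformly in the other rows. Approximating $\max(\ln G,-L)$ by polynomials on $[0,1]$, and using $\mathbb E\ln^2G=O(1)$, shows the same for $\mathbb E\ln G$. Exchanging the rows one at a time proves the claim.

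### 2. Gordon's inequality

Let the $A^r$ have independent standard Gaussian entries. Let $g_r\in\mathbb R^p$ and $g'_r\in\mathbb R^{N_r}$ be independent standard Gaussian vectors. For a continuous deterministic $\psi$, put
$$\mathcal L=\psi(w,\mathbf y)-\frac1p\sum_r\langle\mathbf y_r,A^rw^r\rangle,\qquad \mathcal L'=\psi(w,\mathbf y)-\frac1p\sum_r\Big(|w^r|\langle g_r,\mathbf y_r\rangle+|\mathbf y_r|\langle g_r',w^r\rangle\Big).$$
For $w$ and $\mathbf y$ in compact sets, Gordon's theorem [16] gives
$$\mathbb P\{\min_w\max_{\mathbf y}\mathcal L<t\}\le2^n\,\mathbb P\{\min_w\max_{\mathbf y}\mathcal L'<t\}, \tag{B1}$$
$$\mathbb P\{\max_{\mathbf y}\min_w\mathcal L>t\}\le2^n\,\mathbb P\{\max_{\mathbf y}\min_w\mathcal L'>t\}. \tag{B2}$$

To see this, add $p^{-1}\sum_r\gamma_r|w^r||\mathbf y_r|$ to $\mathcal L$, with independent standard Gaussians $\gamma_r$. The covariance of the resulting process exceeds that of $\mathcal L'$ by
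$$p^{-2}\sum_r\big(|w^r||\tilde w^r|-\langle w^r,\tilde w^r\rangle\big)\big(|\mathbf y_r||\tilde{\mathbf y}_r|-\langle\mathbf y_r,\tilde{\mathbf y}_r\rangle\big).$$
This is non-negative and vanishes if $w=\tilde w$ or $\mathbf y=\tilde{\mathbf y}$, which are Gordon's hypotheses. Conditioning on the signs of the $\gamma_r$ produces the factor $2^n$.

### 3. Proof of Lemma 4

Apply Sec. B1 with the patterns as the index $i$, the sites as the index $j$, and $\varphi_j(v)=\frac12\sum_{r:N_r\ge j}v_r^2$. We may thus assume that the entries are Gaussian.

Take $\psi=\frac12|w|^2+p^{-1}\sum_\mu m(y^\mu)$. The left-hand side of (10) is $\max_{\mathbf y}\min_w\mathcal L$. With high probability the inner minimizers lie in a fixed ball, to which we restrict $w$. By convexity we may exchange the minimum and the maximum.

In $\mathcal L'$ choose $y^\mu=y(-g^\mu)$, where $g^\mu=(g_{r\mu})_r$. The law of large numbers gives, uniformly on the ball,
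$$\mathcal L'\ge\mathbb E\,m(y(Z))+\sum_r\big(\tfrac12\rho_r^2+\rho_rd_r(y)\big)-o(1).$$
Minimizing over $\rho_r\ge0$ and using (B1) proves (10). ∎

### 4. Proof of Lemma 5

We follow the method of ref. [20]. Let the couplings of the types in $b$ form a unit vector $w$, and let $w_i$ be its part at site $i$. The variables $\xi^\mu=\sum_{r\in b}\lambda_r^\mu$ are independent. Each is a sum of independent centred terms with variances $|w_i|^2$ and absolute values at most $\sqrt n\,|w_i|$. With high probability, $\sum_\mu|\xi^\mu|$ is $O(p)$-Lipschitz in $w$.

The fourth moment of $\xi^\mu$ is bounded. The Paley–Zygmund and Chernoff inequalities give
$$\mathbb P\Big\{\sum_\mu|\xi^\mu|\le c_0p\Big\}\le e^{-c_0p}$$
for some $c_0>0$ independent of $w$. For small $\eta$, a union bound over a net therefore handles all $w$ within distance $\eta$ of a vector supported on at most $\eta p$ sites.

For any other $w$, the sites with $|w_i|\le(\eta p)^{-1/2}$ carry variance at least $\eta^2$. The Berry–Esseen theorem, conditionally on the other sites, gives $\mathbb P\{|\xi^\mu|\le t\}\le C(t+p^{-1/2})$. For fixed $t$ and large $p$ it follows that $\mathbb Ee^{-|\xi^\mu|/t}\le C't$, and hence
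$$\mathbb P\Big\{\sum_\mu|\xi^\mu|\le tp\Big\}\le(eC't)^p .$$
These vectors have a net, of mesh a small multiple of $t$, with at most $(C''/t)^{\sum_{r\in b}N_r}$ points. Since $\sum_{r\in b}\nu_r<1$, the union bound succeeds for small $t$. ∎

### 5. Proof of Lemma 7

Choose $\kappa'>\kappa$ with $\Delta(\kappa')<n\nu$, and define $u$ and $m$ at $\kappa'$. Let $\mathcal W$ be the set of couplings with $|w^r|\le1$ and $|w_i^r|\le B/\sqrt N$. We first show that, for large $B$,
$$\min_{w\in\mathcal W}\frac1p\sum_\mu\mathrm{dist}^2(\lambda^\mu,D_{\kappa'})=o(1). \tag{B3}$$

By Sec. B1 we may assume Gaussian entries. By convex duality, the square root of the left-hand side is $\max_{\mathbf y}\min_w\mathcal L$. Here $\psi=p^{-1}\sum_\mu m(y^\mu)$, and the maximum is over $y^\mu\in T$ with $\sum_\mu|y^\mu|^2\le p$.

In $\mathcal L'$ take $w^r$ to be $g_r'$, truncated at $\pm B/2$ and normalized to unit length. Given $\varepsilon>0$, for large $B$ we have $w\in\mathcal W$ and $\langle g_r',w^r\rangle\ge(1-\varepsilon)\sqrt N$ with high probability. Also $m(y^\mu)\le\langle y^\mu,g^\mu+u(g^\mu)\rangle$. Therefore
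$$\mathcal L'\le\sum_r\frac{|\mathbf y_r|}{\sqrt p}\Big(\sqrt{\Delta(\kappa')/n}-(1-\varepsilon)\sqrt\nu+o(1)\Big),$$
which is non-positive for small $\varepsilon$. Now (B2) gives (B3).

It remains to remove the residual errors for binary patterns. We split a dual vector into a sparse and a flat part, as is done for ellipsoid fitting in ref. [21]. Each $A=A^r$ has independent sign entries. With high probability $\|A\|=O(\sqrt p)$, and for some $\eta>0$ one has $|A^{\mathsf T}v|\ge\frac12\sqrt N|v|$ for all $v$ with at most $\eta p$ non-zero entries [22].

For a general $v\in\mathbb R^p$, the part outside its $\lfloor\eta p\rfloor$ largest entries has norm $O(\|v\|_1/\sqrt p)$. Hence
$$|v|\le Cp^{-1/2}\max\big(|A^{\mathsf T}v|,\|v\|_1\big).$$
By duality, every $e\in\mathbb R^p$ admits a vector $w'\in\mathbb R^N$ with
$$|w'|+\|Aw'-e\|_\infty\le C|e|/\sqrt p .$$

Apply this, for each type, to the displacements that carry the fields of a minimizer in (B3) into $D_{\kappa'}$. These displacements have norm $o(\sqrt p)$. The corrected couplings have $\rho_r\le1+o(1)$ and stability $\kappa'-o(1)$. Dividing them by a common factor $1+o(1)$ proves the lemma. ∎
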